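\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{\textbf{Output Feedback Drag-Tracking Guidance on the Largest Robust Domain of Attraction Allowed by Input Saturation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines the initial errors from which drag tracking can be guaranteed with a saturated bank command. The uncertainty may grow linearly with the drag error and its integral. The input gain is assumed bounded, and the control authority is assumed to exceed the nominal demand and the constant part of the uncertainty by a fixed margin. For this class of plants, the recoverable errors form a bounded open convex set. With noise-free measurements and no drag rate, one guidance law takes every error in this set exactly to zero in finite time. No causal law guarantees this on a larger set, and the settling time has the optimal order near the boundary. When the growth rates in the integral error and the drag error satisfy $0<8l_0^2<l_1^3$, the set is given by an explicit formula, and even advance knowledge of the uncertainty cannot enlarge it.
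\end{abstract}

\section{Introduction}
Following a reference drag profile by bank modulation is a standard form of entry guidance \cite{Shuttle}. Its analysis has two difficulties. The drag rate is poorly measured, which has led to observer-based laws \cite{Talole,Yan15}. The input is the cosine of the bank angle, so it saturates.

Yan, He and Wei \cite{YHW} address both difficulties. They bound the uncertainty by $l_0|x_0|+l_1|x_1|+d$, where $x_1$ is the drag error and $x_0$ its integral. Their main theorem asserts that a law with a high-gain observer and a Nussbaum gain brings the error to a small residual set. It puts no restriction on the initial error. Section \ref{sec:ex} shows that every law needs such a restriction. This raises the question of which initial errors can be removed.

Sliding mode entry guidance gives finite-time convergence \cite{Zhao}, also under saturation \cite{Long}. For general uncertain plants with input limits, Trakas and Bechlioulis \cite{TB} obtain output feedback tracking under a sufficient feasibility condition. Dong, Guo and Berger \cite{DGB} give sufficient conditions for state feedback and compare them with the exact input requirement of a scalar braking problem. These works do not identify the largest domain of attraction under a state-dependent uncertainty bound.

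The closest results on that question come from constrained control. Hu, Lin and Qiu \cite{HLQ} describe the null controllable region of a known time-invariant linear plant explicitly. For uncertain linear plants, Blanchini and Miani \cite{BM98,BM} use the convexity of the largest domain of attraction to approximate it by polyhedral or smooth sets, and they stabilize the approximations by state feedback.

The present paper makes two contributions, both under the assumptions (\ref{A1}) and (\ref{A2}) below. First, Theorem \ref{thm1} gives one output feedback law for the whole largest domain, rather than for an approximation or a compact subset. With exact measurements the error vanishes in a time of optimal order near the boundary. The law uses bounds on the drag dynamics, whereas that of \cite{YHW} uses their exact nominal expression. Second, for the uncertainty bound of \cite{YHW} with $8l_0^2<l_1^3$, Theorem \ref{thm2} computes the domain. Linear plants with at most three parameter switches determine it, and each error outside it is unrecoverable for one such plant, whatever the input. To our knowledge, neither result has appeared before.

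Several tools are borrowed. The invariance condition is that of discriminating domains \cite{Card}, and the boundary arcs are barriers in the sense of Isaacs \cite{Isaacs}. The level sets near the origin are those of Korobov's controllability function \cite{Kor,KR}. Interpolation between an inner and an outer invariant set appears, in discrete time, in \cite{NGOH}. The differentiator is Levant's \cite{Levant}.

Section \ref{sec:pre} collects the tools, and Section \ref{sec:model} states the model. The law is built in Section \ref{sec:law}, and its domain is computed in Section \ref{sec:dom}. An example and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{Preliminary}\label{sec:pre}
Vectors in $\mathbb R^3$ are indexed from $0$, and $|\cdot|$ is the Euclidean norm. Let $Ax=(x_1,x_2,0)^T$ and $B=(0,0,1)^T$. Fix $m>0$ and a seminorm $\phi$ with $\phi(x)\ge l_0|x_0|$ for some $l_0>0$. The set $\Theta=\{\theta:\theta^Tx\le\phi(x)\ \forall x\}$ is compact, convex and symmetric, and $\phi(x)=\max_{\theta\in\Theta}\theta^Tx$. The \emph{test plants} are
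\begin{equation}\label{test}
\dot x=A_{\theta(t)}x+Bv,\qquad A_\theta=A+B\theta^T,\qquad |v|\le m,
\end{equation}
with $\theta:[0,\infty)\to\Theta$ measurable. For a given $x(0)$, a \emph{causal law} is a map $\theta(\cdot)\mapsto v(\cdot)$ such that, for each $t$, $v$ on $[0,t]$ depends only on $\theta$ on $[0,t]$. Such a law may use the full state and the present uncertainty. Put
\[
H(x,p)=p_0x_1+p_1x_2+|p_2|\,(\phi(x)-m).
\]
This function is convex in $x$, and $H(-x,-p)=H(x,p)$.

\begin{definition}
A nonempty compact convex set $C$ is \emph{holdable} if $H(x,p)\le0$ whenever $p$ is an outer normal of $C$ at $x\in C$.
\end{definition}

\begin{lemma}\label{lem:K}
(a) Let $S$ be nonempty and compact. If $H(x,p)\le0$ whenever $x$ maximizes $\xi\mapsto p^T\xi$ on $S$, then $\conv S$ is holdable. If $C$ is holdable, so is $rC$ for $0<r\le1$.

(b) There is a largest holdable set $K$, and $K=-K$.

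(c) Suppose a causal law keeps every solution of (\ref{test}) from $x(0)$ bounded, or makes every such solution meet $K$ by a common time $T$. Then $x(0)\in K$.
\end{lemma}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{lemma}[\cite{Levant,MO}]\label{lem:diff}
There are $k_1,k_2,T_0>0$ with the following property. Let $\dot x_1$ be $L_d$-Lipschitz and $|\dot x_1(0)|\le R$. Then every Filippov solution of
\begin{equation}\label{diff}
\dot{\hat x}_1=\hat x_2+k_1\sqrt{L_d|x_1-\hat x_1|}\,\sgn(x_1-\hat x_1),\qquad
\dot{\hat x}_2=k_2L_d\sgn(x_1-\hat x_1)
\end{equation}
with $\hat x_1(0)=x_1(0)$ and $\hat x_2(0)=0$ satisfies $\hat x_2=\dot x_1$ for $t\ge T_0R/L_d$.
\end{lemma}
For $R=L_d=1$ this is the uniform finite-time convergence of the super-twisting algorithm. The general case follows by dividing the two estimation errors by $R^2/L_d$ and $R$, and time by $R/L_d$.

\section{Model Derivation}\label{sec:model}
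Let $D$ and $L$ be the drag and lift accelerations, $V$ the speed, $\gamma$ the flight path angle, $\sigma$ the bank angle, $g$ the gravity and $\bar h$ the scale height. Differentiating $D$ twice along the point-mass equations gives \cite{YHW}
\[
\ddot D=f+g_0\cos\sigma+\Delta,\qquad
g_0=-\Big(\frac V{\bar h}+\frac{2g}V\Big)\frac{LD\cos\gamma}V .
\]
Here $f$ is the nominal drift, and $\Delta$ collects the density and aerodynamic errors. For a reference $D^*$, let $x_1=D-D^*$, $\dot x_0=x_1$ and $x_2=\dot x_1$. With $\cos\sigma=\sat(u)=\max\{-1,\min\{1,u\}\}$,
\begin{equation}\label{plant}
\dot x=Ax+B\big(f-\ddot D^*+g_0\sat(u)+\Delta\big).
\end{equation}
Only $x_0$ and $x_1$ are measured. Along solutions we assume, for constants $d\ge0$ and $\bar g\ge m+d$,
\begin{gather}
|\Delta|\le\phi(x)+d,\label{A1}\\
-\bar g\le g_0<0,\qquad |g_0|-|f-\ddot D^*|-d\ge m.\label{A2}
\end{gather}
Otherwise $f$, $g_0$ and $\Delta$ are arbitrary measurable signals. Both bounds used in \cite{YHW} are included, namely $\phi=l_0|x_0|+l_1|x_1|$ and $\phi=l|x|$. The assumptions imply
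\begin{equation}\label{bang}
p^T\dot x\le H(x,p)\quad\text{whenever }\sat(u)=\sgn p_2\ne0.
\end{equation}

\begin{remark}
The test plants belong to this class. Take $f=\ddot D^*$, $g_0=-(m+d)$ and $\Delta=d\sat(u)+\theta(t)^Tx$, whose first term is a loss of lift. Then (\ref{plant}) is (\ref{test}) with $v=-m\sat(u)$. All optimality statements refer to the class. A particular vehicle with more authority may recover from larger errors.
\end{remark}

\begin{remark}
No margin is assumed in \cite{YHW}, but one is needed. If $|g_0|\le d$ and $f=\ddot D^*$, the admissible choice $\Delta=l_0x_0-g_0\sat(u)$ leaves an unstable plant with no input. Assumption (\ref{A2}) excludes the start of entry, where $g_0$ is nearly zero.
\end{remark}

\section{Guidance Law Design}\label{sec:law}
We first fill $\Omega=\operatorname{int}K$ with nested convex sets $C_s$, $s>0$. Their support functions are denoted by $h_s$, and that of $K$ by $h_K$. Let
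\[
N(s)=\int_0^s(s-t)e^{-At}BB^Te^{-A^Tt}\,dt,\qquad \Lambda_s=\operatorname{diag}(s^3,s^2,s).
\]
Then $N(s)=\Lambda_sN(1)\Lambda_s\succ0$ and $N'\succeq N/s$. Integration by parts gives $AN+NA^T=sBB^T-N'$. For $s\le1$ put
\[
C_s=\{x:x^TN(s)^{-1}x\le\varepsilon_0^2\},\qquad h_s(p)=\varepsilon_0\sqrt{p^TN(s)p}.
\]
The point of $C_s$ with normal $p\neq 0$ is $x=\varepsilon_0Np/\sqrt{p^TNp}$. Moreover $s|p_2|\le c_0\sqrt{p^TNp}$ with $c_0=\lambda_{\min}(N(1))^{-1/2}$. Hence
\[
H(x,p)\le-\partial_sh_s(p)+|p_2|\big(c_0\varepsilon_0/2+\phi(x)-m\big).
\]
Choose $\varepsilon_0>0$ so small that $c_0\varepsilon_0+\max_{2C_1}\phi\le m$. Then
\begin{equation}\label{nest}
H(x,p)\le-\partial_sh_s(p)\quad\text{if $p$ is normal to $C_s$ at $x$.}
\end{equation}
At $s=1$ the left derivative is meant. The same computation with $2\varepsilon_0$ shows that $2C_1$ is holdable. So $C_1\subset\frac12K$, and $K$ is the unit ball of a norm $\|\cdot\|_K$.

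Choose $\kappa>0$ with $\kappa h_K\le\partial_sh_s|_{s=1}$. For $s>1$ put
\[
C_s=\omega C_1+(1-\omega)K,\qquad \omega=e^{-\kappa(s-1)}.
\]
Then $\partial_sh_s=\kappa\omega(h_K-h_1)$ lies between $\kappa\omega h_K/2$ and $\kappa\omega h_K$. Write $x\in C_s$ as $\omega\zeta+(1-\omega)\xi$ with $\zeta\in C_1$, $\xi\in K$. A normal $p$ at $x$ is normal to $C_1$ at $\zeta$ and to $K$ at $\xi$. By convexity, $H(x,p)\le\omega H(\zeta,p)\le-\kappa\omega h_K(p)$. So (\ref{nest}) holds for all $s>0$. Since $C_1$ is an ellipsoid, each boundary point of $C_s$ has exactly one unit normal.

For some $\beta_0>0$ and all unit vectors $p$,
\[
\partial_sh_s(p)\ge\beta(s):=\beta_0\min\{s^2,e^{-\kappa(s-1)}\}.
\]
Also $(1-\omega)K\subset C_s\subset(1-\omega/2)K$ for $s\ge1$. Therefore $W(x)=\inf\{s:x\in C_s\}$ is continuous on $\Omega$, positive and locally Lipschitz on $\Omega\setminus\{0\}$, and tends to infinity at $\partial\Omega$. For $x\in\Omega\setminus\{0\}$ let $n(x)$ be the unit normal of $C_{W(x)}$ at $x$. It is continuous, because it is unique and limits of normals are normals. Set
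\[
M=2\bar g+\max_{x\in K}\big(|x_1|+|x_2|+\phi(x)\big),\qquad
u^*(x)=\frac{8M\,n_2(x)}{\beta(W(x))},
\]
with $u^*=0$ off $\Omega\setminus\{0\}$. While $x\in K$, both $|\dot x|$ and $|\phi(x)-m|$ are at most $M$.

\begin{lemma}\label{lem:W}
Under (\ref{A1}) and (\ref{A2}), solutions of (\ref{plant}) satisfy $\dot W\le-1/2$ at almost every time at which $x\in\Omega\setminus\{0\}$ and $|u-u^*(x)|\le1$.
\end{lemma}
\begin{proof}
Let $x$ and $W(x)$ be differentiable at $t$, and put $s=W(x(t))$, $n=n(x(t))$. If $|u^*|\ge2$, then $n^T\dot x\le H(x,n)$ by (\ref{bang}). Otherwise $n^T\dot x\le H(x,n)+2M|n_2|\le H(x,n)+\beta(s)/2$. In both cases (\ref{nest}) gives $n^T\dot x\le-\frac12\partial_sh_s(n)$.

The function $t'\mapsto n^Tx(t')-h_{W(x(t'))}(n)$ is nonpositive and vanishes at $t$. For $s\ne1$ this gives $n^T\dot x=\partial_sh_s(n)\dot W$, and the claim follows. At almost every time with $W=1$ we have $\dot W=0$, and the same function gives $n^T\dot x=0$. This contradicts the bound above, so those times form a null set.
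\end{proof}

It remains to protect the state while the differentiator converges. Near $\partial\Omega$ the command may have to be correct from the first instant, although $x_2(0)$ is unknown. Fix $\varrho>0$ with $\|x\|_K\le|x|/\varrho$. Let $c$ minimize $\|(x_0(0),x_1(0),c)\|_K$, and let $r_c$ be the minimum. If $x(0)\in\Omega$, then $r_c<1$. Put
\[
b=\varrho(1-r_c)/6,\qquad \tau=b/M,\qquad L_d=M\max\{1,T_0/\tau\}.
\]
None of these numbers involves $x_2(0)$. The guidance law consists of (\ref{diff}) and
\begin{equation}\label{law}
u(t)=\begin{cases}
\dfrac1b\Big(\dfrac{x_1(t)-x_1(0)}t-c\Big),&0<t\le\tau,\\[2ex]
u^*(x_0,x_1,\hat x_2),&t>\tau.
\end{cases}
\end{equation}
Discontinuities are treated in Filippov's sense.

\begin{theorem}\label{thm1}
Let $r=\|x(0)\|_K$, and let $\kappa_1=\max_{\theta\in\Theta}\|A_\theta\|_K$ in the induced norm.

(a) Suppose $r<1$, the measurements are exact, and (\ref{A1}), (\ref{A2}) hold while $x\in K$. Then every solution of (\ref{plant}), (\ref{diff}), (\ref{law}) stays in $\Omega$, and
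\[
x(t)=0\quad\text{for}\quad t\ge\frac{\varrho}{6M}+2+\frac2\kappa\ln\frac2{1-r}.
\]

(b) If $r>1$, every causal law has an unbounded solution on some test plant.

(c) If a causal law makes the solution of every test plant meet $\frac12K$ by time $T$, then $r<1$ and
\[
T\ge\frac1{\kappa_1}\ln\frac1{2(1-r)}.
\]
\end{theorem}
\begin{proof}
(a) Let $R(t)=\|x(t)\|_K$. Consider $t\le\tau$ before any exit from $K$, and suppose $R(t)>(1+r)/2$. Since $r\ge r_c$, we have $R(t)>r_c+3b/\varrho$. Since $|x(t)-x(0)|\le b$, the point $x^c=(x_0(t),x_1(t),c)$ has $\|x^c\|_K\le r_c+b/\varrho$. Hence $|x_2(t)-c|>2b$. The difference quotient in (\ref{law}) is the mean of $x_2$ over $[0,t]$, so it is within $b$ of $x_2(t)$. Thus $\sat(u)=\sgn(x_2-c)$.

Let $p$ be a subgradient of $\|\cdot\|_K$ at $x(t)$. Then $p_2(x_2-c)=R-p^Tx^c>0$, so $\sat(u)=\sgn p_2$. The vector $p$ is normal at $x(t)$ to the holdable set $R(t)K$. By (\ref{bang}), $\dot R=p^T\dot x\le0$ at almost all such times. Consequently $R\le(1+r)/2$ on $[0,\tau]$. From $(1-\omega)K\subset C_s$ we get
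\[
W(x(\tau))\le1+\kappa^{-1}\ln\frac2{1-r}.
\]
For $t\ge\tau$, and as long as $x\in\Omega$, Lemma \ref{lem:diff} gives $\hat x_2=x_2$. By Lemma \ref{lem:W}, $\dot W\le-1/2$ almost everywhere on $\{W>0\}$. So $x$ cannot reach $\partial\Omega$, arrives at $0$ by time $\tau+2W(x(\tau))$, and remains there.

(b) This is Lemma \ref{lem:K}(c).

(c) Use the same map $\theta\mapsto v$ from $x(0)+\xi$, where $\|\xi\|_K\le\frac12e^{-\kappa_1T}$. On $[0,T]$ each solution changes by at most $\frac12$ in $\|\cdot\|_K$, so it meets $K$. By Lemma \ref{lem:K}(c), $x(0)+\xi\in K$. Taking $\xi$ along $x(0)$ gives $r+\frac12e^{-\kappa_1T}\le1$.
\end{proof}

Law (\ref{law}) may chatter at the origin, and its first phase is sensitive to noise. If a residual set is acceptable, as in \cite{YHW}, a smooth law with a high-gain observer \cite{EK} covers any compact subset of $\Omega$.

\begin{corollary}
Assume (\ref{A1}) and (\ref{A2}), and let $0<r<1$, $s_0>0$. There are a smooth function $\psi$ and $\varepsilon^*>0$ such that, for $0<\varepsilon<\varepsilon^*$, the law
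\[
u=\psi(x_0,x_1,\hat x_2),\qquad
\dot{\hat x}_1=\hat x_2+\frac2\varepsilon(x_1-\hat x_1),\qquad
\dot{\hat x}_2=\frac{x_1-\hat x_1}{\varepsilon^2},
\]
with $\hat x(0)=(x_1(0),0)$, brings every $x(0)\in rK$ into $C_{s_0}$ by a common time and keeps it there. This persists when $x_0$ and $x_1$ are measured with errors of size at most $\varepsilon^2$.
\end{corollary}
\begin{proof}
Take $s_1>s_0$ with $\frac{1+r}2K\subset C_{s_1}$. Take $\psi$ smooth and compactly supported, with $|\psi-u^*|\le\frac12$ on the compact shell $\{s_0\le W\le s_1+1\}$. Up to time $t_0=\varrho(1-r)/(2M)$, the state stays in $\frac{1+r}2K$ under any input. While $x\in K$, solving the linear error equation gives
\[
|\hat x_2-x_2|\le M(1+t/\varepsilon)e^{-t/\varepsilon}+2M\varepsilon,
\]
and the measurement errors add $O(\varepsilon)$. So for small $\varepsilon$ and $t\ge t_0$ we have $|u-u^*(x)|\le1$ on the shell. Lemma \ref{lem:W} completes the proof.
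\end{proof}

\section{Domain of Attraction}\label{sec:dom}
Now let $\phi=l_0|x_0|+l_1|x_1|$. Let $\lambda$ be the positive root of $\lambda^3=l_1\lambda+l_0$, and put
\[
p^*=(l_0/\lambda,\lambda,1)^T,\qquad x^e=(m/l_0,0,0)^T.
\]
For $\mathbf t=(t_1,t_2,t_3)$ with $0\le t_1\le t_2\le t_3$, consider the test plant with $\theta_2=0$ and
\begin{equation}\label{switch}
(\theta_0,\theta_1)=\begin{cases}
(l_0,-l_1),&0\le t<t_1,\\
(-l_0,-l_1),&t_1\le t<t_2,\\
(-l_0,l_1),&t_2\le t<t_3,\\
(l_0,l_1),&t\ge t_3.
\end{cases}
\end{equation}
Let $p^{\mathbf t}$ solve $\dot p=-A_\theta^Tp$ with $p(t_3)=p^*$. Thus $p^{\mathbf t}(0)$ is a product of three matrix exponentials applied to $p^*$, and $p^{\mathbf t}(t)=e^{-\lambda(t-t_3)}p^*$ for $t\ge t_3$.

\begin{theorem}\label{thm2}
Let $\phi=l_0|x_0|+l_1|x_1|$ with $0<8l_0^2<l_1^3$.

(a) The domain $\Omega=\{x:\|x\|_K<1\}$ is given by
\[
\|x\|_K=\max_{0\le t_1\le t_2\le t_3}\ \frac{|p^{\mathbf t}(0)^Tx|}{m\int_0^\infty|p_2^{\mathbf t}(t)|\,dt}.
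\]

(b) For each $x(0)\notin\Omega$ there is one plant (\ref{switch}) on which $x(t)\notin\Omega$ for all $t\ge0$ and all inputs, causal or not.

(c) If $x\in\partial\Omega\setminus\{\pm x^e\}$, then $x$ or $-x$ is the initial state of a solution of
\begin{equation}\label{barrier}
\dddot x_0=l_0|x_0|+l_1|\dot x_0|-m
\end{equation}
that stays in $\partial\Omega$ and tends to $x^e$, with $\dot x_0$ changing sign at most once.
\end{theorem}

Multiply time by $\sqrt{l_1}$, and measure $x_0,x_1,x_2$ in the units $ml_1^{-3/2}$, $ml_1^{-1}$, $ml_1^{-1/2}$. This reduces the theorem to $m=l_1=1$ and $l_0=a<1/\sqrt8$. The equation $s-s^3=a$ then has two positive roots $\mu<\nu$, and $\nu>1/\sqrt2$. The roots of $s^3-s-a$ are $\lambda,-\mu,-\nu$, so
\begin{equation}\label{roots}
\lambda=\mu+\nu,\qquad a=\lambda\mu\nu,\qquad \lambda\mu=1-\nu^2<\nu^2.
\end{equation}
Write $z=1/a+x_0$ and $\bar z=1/a-x_0$.

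Two facts will be used repeatedly. First,
\begin{equation}\label{viab}
\text{for every $\theta(\cdot)$ and $x(0)\in K$, some input keeps (\ref{test}) in $K$.}
\end{equation}
For $x(0)\in\Omega$, apply Lemma \ref{lem:W} to a continuous state feedback on $\Omega$ that equals $u^*$ outside $C_1$. Boundary points follow by weak compactness of the inputs.

Second, call a solution of $\dot p=-A_{\theta(t)}^Tp$, that is,
\[
\dot p_0=-\theta_0p_2,\qquad \dot p_1=-p_0-\theta_1p_2,\qquad \dot p_2=-p_1,
\]
a \emph{certificate} if $\int_0^\infty|p_2|<\infty$. For $0\le s\le1$, variation of constants gives
\[
p_2(t+s)=p_2(t)-sp_1(t)+\tfrac12s^2p_0(t)+O\Big(\int_t^{t+1}|p_2|\Big).
\]
Hence $|p(t)|\le C\int_t^{t+1}|p_2|$ with $C$ independent of $\theta$, and $p(t)\to0$. Since $\frac d{dt}(p^Tx)=p_2v$ along (\ref{test}), property (\ref{viab}) yields
\begin{equation}\label{cert}
|p(t)^T\xi|\le\int_t^\infty|p_2|\qquad\text{for all }\xi\in K,\ t\ge0.
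\end{equation}

\begin{lemma}\label{lem:bounds}
In the normalized setting the following hold.

(a) For some $q_0>1/(1-\mu^2)$, the set $K$ contains $\pm x^e$ and the points $\ell(q)=(0,-q,\lambda q-1/\lambda)$, $0\le q\le q_0$.

(b) Every $x\in K$ satisfies
\begin{equation}\label{planes}
-\mu\nu z\le x_2+\lambda x_1\le\mu\nu\bar z,\qquad
-\lambda\mu\bar z\le x_2+\nu x_1\le\lambda\mu z.
\end{equation}
In particular, $x_1=0$ and $|x_0|\ge1/a$ force $x=\pm x^e$.

(c) If $x\in K$ and $x_1<0$, then $-x_1<\nu z$.
\end{lemma}
\begin{proof}
The proof is in the Appendix.
\end{proof}

By (a), the projection of $K$ on the $(x_0,x_1)$-plane contains the open rhombus
\[
\mathcal R=\{(x_0,x_1):a|x_0|+|x_1|/q_0<1\}.
\]

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Step 1: certificates determine $K$.} Let $\mathcal P$ be the set of initial values of certificates with $\int_0^\infty|p_2|\le1$, over all $\theta(\cdot)$. It is symmetric and bounded. It is closed, by weak$^*$ compactness of the signals $\theta$ and Fatou's lemma. Put
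\[
K'=\{x:p^Tx\le1\ \ \forall p\in\mathcal P\}.
\]
By (\ref{cert}), $K\subset K'$. The certificates $e^{-\rho t}(\rho^2,\rho,1)$ for $\theta=(\rho^3,0,0)$, $0<\rho^3\le a$, show that $K'$ is bounded. We prove that $K'$ is holdable, which gives $K'=K$.

Let $x\in\partial K'$, and call $p\in\mathcal P$ active if $p^Tx=1$. Extend an active certificate to $[-s,0]$ with any constant $\theta$. The definition of $K'$ gives $p^Te^{A_\theta s}x\le1+\int_{-s}^0|p_2|$. Differentiating at $s=0$ and maximizing over $\theta$ gives $H(x,p)\le0$.

By the bipolar theorem, each nonzero normal at $x$ is a positive multiple of a convex combination of active vectors. If $\phi(x)\ge1$, then $H(x,\cdot)$ is convex, so it is nonpositive on these combinations. If $\phi(x)<1$, then $(x_0,x_1)\in\mathcal R$, so no nonzero normal at $x$ has last component zero. Convex combinations of active vectors are nonzero normals, so all active vectors have the same sign of $p_2$. Then $H(x,\cdot)$ is linear on their convex hull, and again nonpositive.

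\emph{Step 2: boundary arcs.} Let $x(0)\in\partial K\setminus\{\pm x^e\}$. Take an active certificate $p(\cdot)$, its signal $\theta(\cdot)$, and an input from (\ref{viab}). Then
\[
1=p(0)^Tx(0)=-\int_0^\infty p_2v\le\int_0^\infty|p_2|\le1.
\]
So $p_2v=-|p_2|$ almost everywhere, and $p(t)^Tx(t)=\int_t^\infty|p_2|$. By (\ref{cert}), $p(t)\ne0$ is normal to $K$ at $x(t)$. Since the solution stays in $K$, $p^T\dot x=0$ almost everywhere. Together with $H\le0$, this forces $p_2\theta^Tx=|p_2|\phi(x)$ almost everywhere. By continuity,
\begin{equation}\label{arc}
H(x(t),p(t))=0\ \text{ for all }t,\qquad
\dot x_2=\sgn(p_2)(\phi(x)-1)\ \text{ where }p_2\ne0.
\end{equation}

\emph{Step 3: $p_2$ has no zero on $(0,\infty)$.} Its zeros are isolated. Indeed, at a zero either $\dot p_2=-p_1\ne0$, or $p_0\ne0$ and $\ddot p_2=p_0+\theta_1p_2$ has a strict sign nearby. Suppose $t_*$ is the first positive zero. The two vector fields in (\ref{arc}) are Lipschitz and vanish at $\pm x^e$, so $x(t_*)\ne\pm x^e$. The quantities below are evaluated at $t_*$.

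If $p_1=0$, then $H=0$ gives $x_1=0$, and normality gives $|x_0|\ge1/a$. This contradicts Lemma \ref{lem:bounds}(b). By symmetry and scaling we may therefore take $p=(-k,-1,0)$. Then $H=0$ reads $x_2=-kx_1$.

Just before $t_*$ we have $p_2<0$, so $\dot x_2=1-\phi$. The function $-kx_0(t)-x_1(t)$ is maximal at $t_*$ and has zero derivative there, so its left second derivative is nonpositive. Also $(x_0,x_1)\notin\mathcal R$. With $\delta=1-a|x_0|$, these two facts say
\begin{equation}\label{wall}
k^2x_1+|x_1|\le\delta,\qquad |x_1|\ge q_0\delta.
\end{equation}
If $x_1\ge0$, then $q_0>1$ gives $\delta=x_1=0$, which was excluded. Hence $q=-x_1>0$, $x_2=kq$ and
\begin{equation}\label{wall2}
q(1-k^2)\le\delta.
\end{equation}

Compare $p^Tx$ with $\pm p^Tx^e$. If $k\ge0$, we get $kz\le q$, and $q<\nu z$ by Lemma \ref{lem:bounds}(c). If $k<0$, we get $|k|\bar z\le q$. In that case (\ref{planes}) gives $(|k|+\nu)q\le\lambda\mu\bar z$, so $q<\nu\bar z$ by (\ref{roots}). In both cases
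\[
|k|<\nu<1,\qquad q\ge|k|\delta/a,
\]
and (\ref{wall2}) shows $\delta>0$. If $|k|\le\mu$, then (\ref{wall}) gives $q(1-k^2)\ge q_0(1-\mu^2)\delta>\delta$. If $\mu<|k|<\nu$, then $q(1-k^2)\ge\delta|k|(1-k^2)/a>\delta$. Both contradict (\ref{wall2}).

\emph{Step 4: the switching pattern.} By symmetry let $p_2>0$ on $(0,\infty)$. Then $x_0$ solves (\ref{barrier}), and $x(t)\ne\pm x^e$. If $x_1(t)=0$ at some $t>0$, then $|x_0|<1/a$, so $(x_0,0,0)\in\Omega$. Normality gives $p_2x_2>0$. Thus $x_1$ has at most one positive zero, where it changes from negative to positive. It follows that $\theta=(a\sgn x_0,\sgn x_1,0)$ almost everywhere, and that $\theta$ is eventually constant.

On this final interval, $x_0-1/\theta_0$ is bounded and strictly monotone. It is a combination of the functions $e^{st}$, where $s^3-\theta_1s-\theta_0=0$. Likewise $p_2$ is a positive integrable combination of the functions $e^{-st}$.

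Suppose $\theta_1=-1$. Then there is one nonzero real root, and a complex pair whose real part has the opposite sign. If the real root is positive, the bounded function $x_0$ oscillates. If it is negative, the integrable function $p_2$ changes sign. Both are impossible, so $\theta_1=1$.

Suppose $\theta_0=-a$. The roots are $-\lambda,\mu,\nu$, so $z=-Ce^{-\lambda t}$, with $C>0$ because $x_1>0$. Then $x_2+\lambda x_1=0<-\mu\nu z$, contrary to (\ref{planes}).

Hence eventually $\theta=(a,1,0)$, with roots $\lambda,-\mu,-\nu$. So $x\to x^e$, and $p$ is eventually a positive multiple of $e^{-\lambda t}p^*$. The function $x_0$ decreases on an initial, possibly empty, interval and then increases to a positive limit. Therefore $\theta$ has the form (\ref{switch}). This proves (c).

\emph{Step 5: conclusion.} By (\ref{cert}), each quotient in (a) is at most $\|x\|_K$. On $\partial K\setminus\{\pm x^e\}$, Step 4 gives a $\mathbf t$ with equality. At $\pm x^e$, equality holds for $\mathbf t=0$. Homogeneity gives (a).

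For (b), take a maximizing $\mathbf t$ for $x(0)$, and $p=\pm p^{\mathbf t}$ with $p(0)^Tx(0)\ge\int_0^\infty|p_2|$. On that plant every input gives $p(t)^Tx(t)\ge\int_t^\infty|p_2|$. Since $p(t)\ne0$, (\ref{cert}) shows that $x(t)$ is not interior to $K$.
\end{proof}

\begin{remark}
In part (c), the constant $8$ cannot be lowered below $27/4$. If $27l_0^2>4l_1^3$, neither $s^3-l_1s-l_0$ nor $s^3+l_1s-l_0$ has a negative root. Then no nonconstant solution of (\ref{barrier}) approaches $x^e$ with $x_0$ eventually monotone. For $8l_0^2\ge l_1^3$, Theorem \ref{thm1} still holds, but no formula for $K$ is claimed.
\end{remark}

\section{Analytical Example}\label{sec:ex}
Lemma \ref{lem:bounds}(a) and (b) give a design rule. Suppose $0<8l_0^2<l_1^3$ and guidance starts with $x_0=x_1=0$. Then recovery from a drag rate error $x_2$ can be guaranteed if and only if
\[
m>\lambda|x_2|.
\]

In scaled units take $l_0=6$, $l_1=7$ and $m=3$. Then $8l_0^2=288<343=l_1^3$ and $\lambda=3$. Law (\ref{law}) takes $(0,0,x_2)$ to the origin whenever $|x_2|<1$. The boundary arc from $(0,0,1)$ is $x_0(t)=\frac12(1-e^{-t})^2$.

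Now take $f=\ddot D^*$, $g_0=-(3+d)$ and $\Delta=6x_0+7x_1+d$. Under any input, $y=2x_0+3x_1+x_2$ satisfies $\dot y\ge3(y-1)$. So the error diverges from $(0,0,x_2)$ whenever $x_2>1$. The same holds with $\tanh u$ in place of $\sat(u)$, which is the model analyzed in \cite{YHW}. The theorem of that paper therefore cannot hold for all initial states. Its proof applies a Nussbaum lemma that needs the derivative of $\tanh u$ to stay bounded away from zero, while only positivity is shown.

\section{Conclusions}\label{sec:con}
For the saturated drag dynamics under (\ref{A1}) and (\ref{A2}), one output feedback law with exact measurements removes the tracking error in finite time on the largest domain that any causal law can guarantee. The missing drag rate thus causes no loss of domain. For the bound $l_0|x_0|+l_1|x_1|+d$ with $0<8l_0^2<l_1^3$, the domain is explicit, and ignorance of the future uncertainty causes no loss either. A formula for the remaining parameters, bank rate limits and flight phases without a positive margin are not treated here.

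\section*{APPENDIX}
\section*{The Proof of Lemma \ref{lem:K}}
(a) A maximizer of $p^T\xi$ on $\conv S$ is a convex combination of maximizers on $S$, and $H$ is convex in $x$. The second claim follows from $H(rx,p)=rH(x,p)-(1-r)m|p_2|$.

(b) For $0<\rho^3\le l_0$ and $p=\pm(\rho^2,\rho,1)$, we have $H(x,p)\ge\rho\,p^Tx-m$. Evaluating at a maximizer shows that every holdable set satisfies
\begin{equation}\label{slab}
|\rho^2x_0+\rho x_1+x_2|\le m/\rho.
\end{equation}
Three distinct values of $\rho$ give a common bound. The set $\{0\}$ is holdable, so the closure $S$ of the union of all holdable sets is nonempty and compact.

Let $x$ maximize $p^T\xi$ on $S$. Then $x$ is the unique point of $S$ nearest to $x+p$. Take holdable sets $C^j$ whose distance to $x$ tends to zero, and let $x^j$ be the point of $C^j$ nearest to $x+p$. Then $x^j\to x$ and $H(x^j,x+p-x^j)\le0$. Hence $H(x,p)\le0$. By (a), $K=\conv S$ is holdable, and it contains every holdable set. Since $-K$ is holdable too, $K=-K$.

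(c) Fix one of the two properties, and let $S$ be the set of initial states having it. This set is bounded. For the second property, this follows from Gronwall's inequality. For the first, take $\theta=(\rho^3,0,0)$. Then $y=\rho^2x_0+\rho x_1+x_2$ obeys $\dot y=\rho y+v$, so boundedness forces (\ref{slab}).

Let $x$ maximize $p^T\xi$ on $K\cup\overline S$. If $x\in K$, then $H(x,p)\le0$. Otherwise take $x^j\in S$ tending to $x$, and a constant $\theta$ with $p_2\theta^Tx=|p_2|\phi(x)$. For large $j$, the solutions $x^j(t)$ under the corresponding laws avoid $K$ on a common short interval. On that interval $x^j(t)\in S$, since by causality the law can be continued against any later $\theta$. Therefore, for a constant $C$,
\[
p^Tx\ge p^Tx^j(t)\ge p^Tx^j+tH(x,p)-Ct\,(t+|x^j-x|).
\]
Let $j\to\infty$, divide by $t$, and let $t\to0$. This gives $H(x,p)\le0$. By (a), $\conv(K\cup\overline S)$ is holdable, so $S\subset K$.\hfill$\square$

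\section*{The Proof of Lemma \ref{lem:bounds}}
(a) Let $Z'''=aZ-Z'$ with $(Z,Z',Z'')(0)=(1,0,\mu\nu)$. The function $Y=Z'/\mu-Z$ solves the same equation with initial data $(-1,\nu,\nu^2)$. So
\[
Y'(s)=\nu\cos s+\nu^2\sin s+a\int_0^s\sin(s-t)Y(t)\,dt.
\]
On $[0,\pi/2]$, as long as $Y\ge-1$,
\[
Y'(s)\ge(\nu+a)\cos s+\nu^2\sin s-a\ge\nu^2-a>0.
\]
These bounds therefore hold on all of $[0,\pi/2]$, and
\[
Y(\pi/2)\ge\nu+\nu^2-1-a(\pi/2-1)>0.207-0.202>0.
\]
From $Z''=\mu(Z'+Y')$ we get $Z'\ge0$ and $Z\ge1$ on this interval. Note that $Z'/Z=\mu(1+Y/Z)$. Choose $s_0$ just after the zero of $Y$, so that
\[
w_0:=\frac{Z'(s_0)}{Z(s_0)}\in(\mu,\nu),\qquad
\frac{Z'}Z\le w_0\ \text{ and }\ Y'>\nu Y\ \text{ on }[0,s_0].
\]
Put $q_0=w_0/a>\mu/a=1/(1-\mu^2)$, and
\[
\alpha(s)=\frac{(0,-Z'(s),Z''(s))}{aZ(s)},\qquad0\le s\le s_0.
\]
The second coordinate of $\alpha$ ranges over $[-q_0,0]$. For $q=Z'/(aZ)$ we have $\alpha-\ell(q)=\frac{\mu(Y'-\nu Y)}{aZ}B$. So the arc $\alpha$ lies strictly above the segment $\ell$.

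Let $S$ consist of $\pm x^e$, $\pm\alpha([0,s_0])$ and $\pm\ell([0,q_0])$. We check the hypothesis of Lemma \ref{lem:K}(a), which gives $S\subset K$. At $\pm x^e$ we have $H=0$. By symmetry, and since $\alpha(0)=-\ell(0)$, two cases remain.

Case 1: $x=\alpha(s)$, $s>0$, maximizes $p^T\xi$. A point of $\ell$ lies below it, so $p_2\ge0$. For small $t\ge0$, the curve
\[
\xi(t)=-x^e+\frac{Z(s-t)}{Z(s)}\big(\alpha(s-t)+x^e\big)
\]
lies in $\conv S$. It starts at $x$ with velocity $(x_1,x_2,\phi(x)-1)$. Hence $H(x,p)=p^T\dot\xi(0)\le0$.

Case 2: $x=\ell(q)$ maximizes $p^T\xi$. A point of $\alpha$ lies above it, so $p_2\le0$. Solve $\ddot y+\lambda\dot y+\mu\nu y=0$ with $y(0)=1/a$ and $\dot y(0)=-q$. The ratio $w=-\dot y/y$ obeys $\dot w=(w-\mu)(w-\nu)$, so it stays in $[0,w_0]$, and $0<ay\le1$. Thus
\[
\xi(t)=(y-1/a,\dot y,\ddot y)=-x^e+ay\big(\ell(w/a)+x^e\big)\in\conv S.
\]
Since $\dddot y=\dot y+ay$, this curve starts at $x$ with velocity $(x_1,x_2,1-\phi(x))$. Again $H(x,p)=p^T\dot\xi(0)\le0$.

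(b) Apply (\ref{cert}) to $e^{-\lambda t}(\mu\nu,\lambda,1)$ with $\theta=(a,1,0)$, and to $e^{-\nu t}(-\lambda\mu,\nu,1)$ with $\theta=(-a,1,0)$. This gives (\ref{planes}). When $x_1=0$, these inequalities imply $z,\bar z\ge0$, and $x_2=0$ if $z$ or $\bar z$ vanishes.

(c) Suppose $x(0)\in K$ and $\zeta:=-x_1(0)/\nu$ satisfies $\zeta>0$ and $\zeta\ge z(0)$. By (\ref{planes}), $\ddot z(0)\ge\lambda\nu\zeta-\mu\nu\zeta=\nu^2\zeta$. Take $\theta=(-a,-1,0)$ and an input from (\ref{viab}). Then $\dddot z\ge-az-\dot z$.

Put $y=\dot z+a\zeta$. As long as $\dot z\le0$ and $\ddot z>0$, we have $z\le\zeta$ and $\dddot z\ge-y$, so $\ddot z^2+y^2$ is nondecreasing. Meanwhile $y$ increases from $-\nu^3\zeta$ to at most $a\zeta<\nu^3\zeta$, so $y^2\le y(0)^2$. Therefore $\ddot z\ge\nu^2\zeta$ until $\dot z$ reaches zero, which happens in finite time. At that moment (\ref{planes}) and (\ref{roots}) give $\ddot z\le\lambda\mu\zeta<\nu^2\zeta$, a contradiction.\hfill$\square$

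\end{document}
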